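# Stretched-Exponential Capacity in an Autoencoder Neural Network with a Deep Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of patterns that an autoencoder can reproduce depends both on its code and on the circuit that reads it. We study the binary autoencoder of Alemi and Abbara, in which fixed Gaussian weights map $N_v$ inputs to $N_h=\Lambda N_v$ sign neurons. With a one-layer decoder, its predicted capacity is exponential in $\Lambda$ but only linear in the network size. Here we determine the capacity when the decoder is deep. For dense hidden activity and any fixed $\Lambda$ above a threshold $\Lambda_{\rm alg}\approx1.49$, a decoder of width $O(N_h)$ and depth $O(\ln\ln N_v)$ reproduces $\exp[(2/\pi-\epsilon)\Lambda\sqrt{N_v}]$ random patterns. No decoder of polynomial size reproduces $\exp[(2/\pi+\epsilon)\Lambda\sqrt{N_v}]$. We also obtain the exact exponent at every fixed coding level, for growing $\Lambda$, and, with polynomial width, under adversarial flips of hidden units. At fixed depth we prove a lower bound that gains one exponential for every two added layers. Below $\Lambda_{\rm IT}\approx1.25$, decoders of polynomial size have polynomial capacity. Between the two thresholds we attain the exponent only with decoders of unrestricted size.

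---

An expansion through random connections is one of the simplest ways to build a neural representation. How much of the input survives the expansion, and how much circuitry is needed to get it back, are separate questions. An autoencoder with a fixed random encoder poses both in a precise form: one asks how many patterns a decoder of a given architecture can reconstruct without a single wrong bit.

Capacity questions of this kind go back to Cover and Gardner [1,2]. Alemi and Abbara [3] brought Gardner's method to the random-encoder autoencoder with one layer of decoding weights. Their mean-field replica calculation gives $p_{\max}/N_h\sim\sqrt\Lambda\,e^{\Lambda/\pi}$ at large expansion ratio $\Lambda$, and their simulations suggest a larger rate for the full model. At fixed $\Lambda$, this is still a number of patterns proportional to the number of neurons. They left deep autoencoders as an open problem. Rigorous results now exist for linear readouts of smooth random features [4] and for the mean-square error of shallow autoencoders [5]. Networks with many more stable states than neurons are also known, but they rely on structured patterns [6–8].

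Inverting the encoder is equivalent to learning a perceptron with binary weights from random examples. Recovery of all but a vanishing fraction of the bits has an information-theoretic threshold and a message-passing threshold [9,10]. A linear estimator recovers a given input exactly from $O(N_v\ln N_v)$ hidden units [11]. Binary iterative hard thresholding [12–14] recovers every input from $N_v^{3/2}$ units, up to logarithms. Melkman et al. [15] showed that $O(\sqrt{N_v}\ln p)$ random threshold units give distinct codes to $p$ patterns, and the slicing of hypercube edges by random hyperplanes is studied in [16]. We therefore do not claim the scale $N_h/\sqrt{N_v}$ itself as new. These results do not determine the capacity, which depends on very rare failures of exact reconstruction.

In this Letter we find the capacity with a deep decoder, including the constant in the exponent. At fixed expansion ratio it is a stretched exponential in the network size, and a decoder of linear width attains it. The proofs are given in the Supplementary Materials and use no mean-field approximation.

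The encoder is that of [3]. The matrix $V=(v_{ij})$ has independent $\mathcal N(0,1)$ entries, and an input $x\in\{\pm1\}^{N_v}$ produces the hidden state

$$\sigma_i(x)=\operatorname{sgn}\Big(\sum_j v_{ij}x_j-\theta\sqrt{N_v}\Big),\qquad i=1,\dots,N_h. \tag{1}$$

Here $\theta=H^{-1}(f)$, where $H$ is the standard Gaussian tail function and $f\in(0,1)$ is the fixed coding level. Random patterns $\xi^1,\dots,\xi^p$ are independent, uniform and independent of $V$.

A *decoder* is any map from hidden states to $\{\pm1\}^{N_v}$. A *network decoder* is a layered feedforward network of sign neurons with arbitrary real weights and thresholds. Its depth counts the layers after $\sigma$, its width is the number of neurons in its largest layer, and its size is its total number of neurons.

Let $\rho$ be the probability that flipping one input bit changes a given hidden unit. The mean number of hidden units that change is

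$$\Delta=N_h\rho=(1+o(1))\,\frac2\pi\,e^{-\theta^2/2}\,\Lambda\sqrt{N_v}. \tag{2}$$

Fix a robustness parameter $\kappa\in[0,1)$, which plays the role of the margin in [3]. A decoder *stores* $x$ if it returns $x$ from every state within Hamming distance $\kappa\Delta/2$ of $\sigma(x)$. Plain reconstruction is the case $\kappa=0$. Put

$$E=I(\kappa)\,\Delta,\qquad I(\kappa)=1-\kappa+\kappa\ln\kappa,\qquad I(0)=1. \tag{3}$$

Two known thresholds enter. With $Dt$ the standard Gaussian measure and $\varphi$ its density, define

$$\psi(r)=\int Dt\,\tanh(r+\sqrt r\,t),\qquad F(q)=\frac1{1-q}\int Dt\,\frac{\varphi(u)^2}{H(u)H(-u)},\qquad u=\frac{\sqrt q\,t-\theta}{\sqrt{1-q}},$$

$$\Lambda_{\rm alg}=\sup_{0\le q<1}\frac{\psi^{-1}(q)}{F(q)}. \tag{4}$$

For uniform $x$ and fixed $\Lambda$, the conditional entropy of $x$ given $(\sigma(x),V)$, divided by $N_v$, has a limit [10, Theorem 1]. Let $\Lambda_{\rm IT}$ be the supremum of the $\Lambda$ for which this limit is positive. Then $1\le\Lambda_{\rm IT}\le\Lambda_{\rm alg}<\infty$. At $f=1/2$ the numerical values are $1.249$ and $1.493$ [10]; the proofs do not use them. Below, "with high probability" means with probability tending to one as $N_v\to\infty$.

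**Theorem 1.** *Fix $f$, $\kappa$ and $\epsilon\in(0,1/2)$. Let $\Lambda\ge1$, possibly depending on $N_v$.*

*(a) Suppose that $\Lambda\ge\Lambda_0$ for a constant $\Lambda_0>\Lambda_{\rm alg}$. There is a network decoder, built from $V$ alone, that for large $N_v$ stores each fixed $x$ with probability at least $1-e^{-(1-\epsilon)E}$. Its depth is at most $C\ln\ln N_v$. Its width is at most $CN_h$ if $\kappa=0$ and at most $N_v^CN_h$ if $\kappa>0$, where $C=C(f,\kappa,\epsilon,\Lambda_0)$. In particular, with high probability it stores any $p\le e^{(1-2\epsilon)E}$ patterns chosen independently of $V$.*

*(b) Suppose that $E\le(1-\epsilon)N_v\ln2$. With high probability, every decoder fails to store a fraction at least $e^{-(1+\epsilon)E}$ of all inputs. If $p\ge e^{(1+2\epsilon)E}$, then with high probability no network decoder of size at most $e^{\epsilon E/4}$ stores $p$ random patterns, even if its weights depend on them.*

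For fixed $\Lambda>\Lambda_{\rm alg}$, the capacity of network decoders of polynomial size therefore obeys

$$\boxed{\;\ln p_{\max}=(1+o(1))\,\frac2\pi\,e^{-[H^{-1}(f)]^2/2}\,(1-\kappa+\kappa\ln\kappa)\,\Lambda\sqrt{N_v}\;} \tag{5}$$

The law persists for growing $\Lambda$ until all $2^{N_v}$ inputs are stored. For $f=1/2$ and $\kappa=0$, this happens at the sharp threshold $N_h=\frac{\pi\ln2}{2}N_v^{3/2}$. Some bound on the size is needed in the second statement of (b), since a large enough network can serve as a lookup table.

Equation (5) has a simple interpretation. The number of hidden units that respond to one flipped input bit is nearly Poisson with mean $\Delta$. With probability about $e^{-E}$ it falls below $\kappa\Delta$, and then the input can be confused with its neighbour. Part (a) says that a shallow circuit can bring all other causes of failure down to this exponential order. Part (b) says that training on the patterns cannot improve the exponent.

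The main element of the decoder is a correction step. Given a hidden state $s$ and an estimate $z$ of the input, it re-encodes $z$ and feeds back the mismatch:

$$U(z,s)=\operatorname{sgn}\big(\Delta z+B^{T}(s-\sigma(z))\big),\qquad B_{ij}=\operatorname{sgn}v_{ij}. \tag{6}$$

This is a variant of the iteration of [12], and it takes two layers. The binary feedback weights limit the effect of each corrupted hidden unit. If a fraction $\zeta$ of the bits of $z$ is wrong, only a fraction $O(\sqrt\zeta)$ of the hidden units report a mismatch. The noise falls accordingly while the signal stays the same. This makes the capacity grow very rapidly with depth.

**Theorem 2.** *Let $\kappa=0$, and fix $f$ and $\Lambda>\Lambda_{\rm alg}$. There are constants $c=c(f)>0$, $L_0=L_0(f,\Lambda)$ and $C=C(f,\Lambda)$ with the following property. For each fixed $t\ge1$, with high probability some network decoder of depth $L_0+2t$ and width at most $CN_h$ stores*

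$$p=\Big\lfloor N_h\,\underbrace{\exp\exp\cdots\exp}_{t+1}\,(c\Lambda)\Big\rfloor \tag{7}$$

*random patterns. If $\Lambda$ exceeds a constant $\Lambda_1(f)$, one can take $L_0=1$ and $C=6$.*

At large $\Lambda$, three decoding layers thus already give a capacity ratio that is doubly exponential in $\Lambda$. In this theorem the weights of the last two layers depend on the patterns.

Superpolynomial capacity requires a minimum expansion.

**Theorem 3.** *Fix $f$, $\kappa$ and $\Lambda$.*

*(a) If $\Lambda>\Lambda_{\rm IT}$, the probability bound of Theorem 1(a) is attained by a decoder of unrestricted size built from $V$ alone.*

*(b) If $\Lambda<\Lambda_{\rm IT}$, then with high probability every decoder fails on a constant fraction of all inputs. There is a constant $C$ such that, with high probability, no network decoder of size $S$ stores $C(S+N_h)^3$ random patterns.*

The smallest achievable fraction of inputs that are not stored therefore drops at $\Lambda_{\rm IT}$ from a constant to $e^{-(1+o(1))E}$.

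Alemi and Abbara also asked how additional layers affect robustness to input noise. The counting argument behind Theorem 1(b) shows that a decoder of polynomial size, at any depth, can correct one input flip for only polynomially many random patterns. Equation (5) is thus a capacity for reconstruction and not for associative recall.

In summary, a random sign layer with a modest expansion preserves all but a stretched-exponentially small fraction of its inputs, and a circuit of linear width and doubly logarithmic depth attains the optimal exponent. Three questions remain. Theorem 2 is only a lower bound, and we do not know whether unbounded depth is necessary for (5). We have not obtained linear width for $\kappa>0$. Finally, the capacity of polynomial-size decoders is open for $\Lambda_{\rm IT}<\Lambda<\Lambda_{\rm alg}$, where recovery is conjectured to be computationally hard [10].

---

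# Supplementary Materials

We write $n=N_v$ and $m=N_h$, and take $n$ large. Hamming distance is denoted by $d$. A state $s$ is *admissible* for $x$ if $d(s,\sigma(x))\le\kappa\Delta/2$. Constants $c,C$ may change from line to line. Flipping an input bit together with the corresponding column of $V$ preserves the law of the model.

## I. Correlations between the input and the hidden layer

In this section constants depend only on $f$ and $\kappa$. Suppose that $x$ and $z$ differ exactly on a set $J$, and put

$$G_i=\sum_{j\in J}v_{ij}x_j,\qquad R_i=\sum_{j\notin J}v_{ij}x_j-\theta\sqrt n.$$

These are independent Gaussian variables, and almost surely

$$\sigma_i(x)\ne\sigma_i(z)\iff|R_i|<|G_i|,\qquad\text{in which case }\sigma_i(x)=\operatorname{sgn}G_i. \tag{S1}$$

For bounded $|J|$, this event has probability

$$(1+o(1))\,\frac{2\varphi(\theta)\,\mathbb E|G_i|}{\sqrt n}=(1+o(1))\,\frac2\pi e^{-\theta^2/2}\sqrt{|J|/n},$$

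which gives (2). Conditionally on it, $|G_i|/\sqrt{|J|}$ converges to the law with tail $e^{-t^2/2}$. If $|J|\ge\zeta n$, the event has probability at least $c(\zeta)>0$.

We use Chernoff's bound for a binomial variable $X$ of mean $\mu$ in the form

$$\mathbb P(X\le t)\le e^{-\mu I(t/\mu)},\qquad 0\le t\le\mu. \tag{S2}$$

The right side decreases in $\mu$.

Let $B$ be either $\operatorname{sgn}V$ or $V$. By symmetry, $\mathbb E[B^T\sigma(x)]=\gamma x$ for a scalar $\gamma$ that does not depend on $x$. For $B=\operatorname{sgn}V$ we have $\gamma=\Delta$: apply (S1) with $J=\{j\}$ and average over the sign of $v_{ij}$.

**Lemma 1.** *Let $x,z$ be fixed with $d(x,z)\le k\le n/4$. Let $u\in\{0,\pm1\}^n$ have $\ell$ nonzero entries, where $1\le\ell\le k$. For $0<a\le1$,*

$$\mathbb P\Big\{u\cdot\big[B^T(\sigma(x)-\sigma(z))-\gamma(x-z)\big]\ge a\Delta\ell\Big\}\le\exp\big(-ca^2\Delta\ell/\sqrt k\big).$$

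*Proof.* Put $W_i=(Bu)_i/\sqrt\ell$ and $Y_i=(\sigma_i(x)-\sigma_i(z))W_i$. The variable $W_i$ is subgaussian with an absolute constant. Condition on the entries of row $i$ in $J\cup\operatorname{supp}u$. The remaining part of $R_i$ has variance at least $n/2$, so (S1) has conditional probability at most $C|G_i|/\sqrt n$. By Cauchy–Schwarz,

$$\mathbb E\,Y_i^2e^{|Y_i|}\le Cn^{-1/2}\,\mathbb E\big[|G_i|W_i^2e^{2|W_i|}\big]\le C\sqrt{k/n}.$$

Hence $\mathbb Ee^{\lambda(Y_i-\mathbb EY_i)}\le\exp(C\lambda^2\sqrt{k/n})$ for $0\le\lambda\le1$. The rows are independent and $m/\sqrt n\le C\Delta$. The probability in question is therefore at most $\exp(C_1\lambda^2\Delta\sqrt k-\lambda a\Delta\sqrt\ell)$ for some $C_1\ge1$. Take $\lambda=a\sqrt{\ell/k}/(2C_1)$. ∎

Now let $B=\operatorname{sgn}V$. The local field in (6) equals

$$\Delta x+\big[B^T(\sigma(x)-\sigma(z))-\Delta(x-z)\big]+B^T(s-\sigma(x)).$$

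For admissible $s$, the entries of the last term are at most $\kappa\Delta$ in absolute value. If $U(z,s)$ is wrong on a set of $\ell$ coordinates, the event of Lemma 1 occurs with $a=1-\kappa$ and $u=-x$ on that set. Thus, for fixed $z$ with $d(x,z)\le k\le n/4$ and $1\le\ell\le k$,

$$\mathbb P\{d(U(z,s),x)\ge\ell\text{ for some admissible }s\}\le\binom n\ell e^{-c_1\Delta\ell/\sqrt k}. \tag{S3}$$

For the one-layer estimate $\operatorname{sgn}(B^Ts)$, a set of $\ell$ errors similarly forces $u\cdot[B^T\sigma(x)-\Delta x]\ge(1-\kappa)\Delta\ell$. The left side is a sum of $m$ independent centered terms of subgaussian norm $O(\sqrt\ell)$. Since $\Delta^2/m\ge c\Lambda$,

$$\mathbb P\{d(\operatorname{sgn}(B^Ts),x)\ge\ell\text{ for some admissible }s\}\le\binom n\ell e^{-c_2\Lambda\ell}. \tag{S4}$$

## II. Construction of the decoder

The decoder forms a first estimate, reduces its errors to a bounded number, and then removes those. Earlier layers are copied forward whenever needed.

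### A. The first estimate

**Lemma 2.** *Fix $\Lambda_0>\Lambda_{\rm alg}$ and $\zeta>0$. There are $\eta,c>0$ and a network of bounded depth and width $O(n)$, built from the first $\lceil\Lambda_0n\rceil$ rows of $V$, with the following property. For each $x$, with probability at least $1-e^{-cn}$, it returns a point within distance $\zeta n$ of $x$ from every $s$ with $d(s,\sigma(x))\le\eta n$.*

*Proof.* Here $m=\lceil\Lambda_0n\rceil$ and $A=V/\sqrt n$. We use generalized approximate message passing [17]. Starting from $\hat x^0=0$ and $g^{-1}=0$, iterate

$$g^t=\Gamma_t(A\hat x^t-b_tg^{t-1},\,y),\qquad\hat x^{t+1}=\tanh(A^Tg^t-c_t\hat x^t), \tag{S5}$$

with functions applied coordinatewise.

*State evolution.* We need the following result [18,19]. Let $y=h(Ax)$, with $h$ and the $\Gamma_t$ Lipschitz. Put $X_0=0$. Let $(Z,\Omega_t)$ be centered Gaussian with

$$\mathbb EZ^2=1,\qquad\mathbb EZ\Omega_t=\mathbb E\tanh X_t,\qquad\mathbb E\Omega_t^2=\mathbb E\tanh^2X_t.$$

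Let $X_{t+1}$ be Gaussian with mean $\Lambda_0\mathbb E\,\partial_Z[\Gamma_t(\Omega_t,h(Z))]$ and variance $\Lambda_0\mathbb E\,\Gamma_t(\Omega_t,h(Z))^2$. Choose $b_t=\mathbb E\tanh'X_t$ and $c_t=\Lambda_0\mathbb E(\partial_1\Gamma_t)(\Omega_t,h(Z))$. Then, for fixed $t$,

$$n^{-1}\|\hat x^t-x\|^2\to\mathbb E(1-\tanh X_t)^2\quad\text{in probability}.$$

By Gaussian integration by parts, the mean of $X_{t+1}$ can be written as

$$\Lambda_0\,\frac{\mathbb E[(Z-\mathbb E[Z|\Omega_t])\,\Gamma_t]}{\operatorname{Var}(Z|\Omega_t)}.$$

In this form the recursion also makes sense for $h=\operatorname{sgn}(\cdot-\theta)$. With the Bayesian choice

$$\Gamma_t(\omega,y)=\partial_\omega\ln H\big(y(\theta-\omega)/\sqrt{1-q_t}\big),$$

it gives $X_{t+1}\sim\mathcal N(r_t,r_t)$, where $r_t=\Lambda_0F(q_t)$, $q_{t+1}=\psi(r_t)$ and $q_0=0$. The squared error at time $t$ is $1-q_t$. By (4), the continuous map $q\mapsto\psi(\Lambda_0F(q))$ lies strictly above the diagonal on $[0,1)$, so $q_t\to1$. Fix $T$ with $1-q_T<\zeta/8$.

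*Smoothing.* Clip each $\Gamma_t(\cdot,\pm1)$ to $[-M,M]$ and interpolate linearly in $y\in[-1,1]$. Replace $h$ by the piecewise linear function $h_\tau$ that agrees with it outside $[\theta-\tau,\theta+\tau]$. The original $\Gamma_t$ grow at most linearly. By dominated convergence and induction on $t\le T$, the laws of the $X_t$ converge to the Bayesian ones as $M\to\infty$ and $\tau\to0$. We can therefore fix $M$ so that, for every small $\tau$, the smoothed iteration has $\|\hat x^T-x\|^2\le\zeta n/4$ with high probability.

*Stability.* The coefficients and Lipschitz constants in (S5) are now bounded uniformly in $\tau$. Suppose that $\|A'\|\le C$, $\|A-A'\|\le\eta\le1$ and $\|y-y'\|\le\eta'\sqrt n$. Allow also an error of at most $\eta$ in each evaluation of $\tanh$ and $\Gamma_t$. By induction, the outputs for $(A,y)$ and $(A',y')$ differ in norm by at most $K(\eta+\eta')\sqrt n$, with $K$ independent of $\tau,\eta,\eta'$.

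*Concentration.* Call $A'$ good if

- $\|A'\|\le C$;
- the iteration run on $(A',h_\tau(A'x))$ has squared error at most $\zeta n/4$;
- at most $\tau m$ entries of $A'x$ lie within $\tau$ of $\theta$.

Good matrices have probability at least $1/2$. By Gaussian isoperimetry, $A$ lies within Frobenius distance $\eta$ of a good $A'$ with probability at least $1-e^{-\eta^2n/2}$. Then $\|Ax-A'x\|\le\eta\sqrt n$. Every $s$ in the statement consequently differs from $h_\tau(A'x)$ in at most $\tau m+\eta^2n/\tau^2+\eta n$ coordinates. Choose first $\tau$ and then $\eta$ small. By stability, the iteration on $(A,s)$ ends within Euclidean distance $\sqrt{\zeta n}$ of $x$, so its sign has at most $\zeta n$ errors.

*Realization by neurons.* The functions $\tanh$ and the clipped $\Gamma_t(\cdot,\pm1)$ are bounded and monotone. They are therefore uniformly within $\eta$ of step functions with finitely many steps. Each step is an indicator $\mathbf 1\{\omega>a\}$ or $\mathbf 1\{\omega>a,\ y=\pm1\}$. The latter is a single neuron with a large weight on $y$, since $\omega$ takes only finitely many values. The linear operations of (S5) are absorbed in the weights. ∎

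The supremum in (4) is finite because $1-\psi(r)\le e^{-r/2}$ and $F(q)\ge c(1-q)^{-1/2}$. Lemma 2 and Fano's inequality give $\Lambda_{\rm IT}\le\Lambda_{\rm alg}$. The conditional entropy is at least $(n-m)\ln2$, so $\Lambda_{\rm IT}\ge1$.

### B. Repeated correction

**Lemma 3.** *Let $\Lambda\ge1$. There are $\zeta_*>0$ and an integer $k_0$, depending only on $f$ and $\kappa$, with the following property. For each $x$, outside an event of probability $ne^{-2\Delta}$, $O(\ln\ln n)$ iterations of $U(\cdot,s)$ bring every $z$ with $d(z,x)\le\zeta_*n$ within distance $k_0$ of $x$, for every admissible $s$.*

*Proof.* For an integer $k\in[k_0,\zeta_*n]$, let

$$\ell=\big\lceil k\max\{k^{-1/4},(k/n)^{1/4}\}\big\rceil\le k.$$

Both $\binom n\ell$ and the number of points within distance $k$ of $x$ are at most $(en/k)^k$. Since $\Delta\ge c\sqrt n$,

$$\frac{c_1\Delta\ell}{\sqrt k}\ge\frac{c_1}2\Delta k^{1/4}+c\,k\Big(\frac nk\Big)^{1/4}\ge2\Delta+2k\ln\frac{en}k,$$

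provided $k_0$ is large and $\zeta_*$ is small. Sum (S3) over $z$ and $k$. Outside an event of probability $ne^{-2\Delta}$, each of these balls of radius $k$ is mapped into the ball of radius $\ell-1$.

While $k\ge\sqrt n$, a step multiplies $\ln(n/k)$ by at least $5/4$. Afterwards it multiplies $\ln k$ by at most $3/4$. The ball of radius $k_0$ is mapped into itself. ∎

### C. The last errors

**Lemma 4.** *Let $\Lambda\ge1$, and fix $k_0$ and $\epsilon>0$. There is a network of bounded depth, built from $V$ and with input $(z,s)$, with the following property. For each $x$, outside an event of probability $e^{-(1-\epsilon)E}$, it returns $x$ whenever $d(z,x)\le k_0$ and $s$ is admissible. Its width is $O(m)$ if $\kappa=0$ and $O(n^{k_0}m)$ otherwise.*

*Proof.* If $1\le d(x,y)\le2k_0$, then $d(\sigma(x),\sigma(y))$ is binomial with mean at least $(1-o(1))\Delta$. There are only $e^{o(E)}$ such $y$. By (S2), outside an event of probability $e^{-(1-o(1))E}$, all of them satisfy $d(\sigma(x),\sigma(y))>\kappa\Delta$. Then $x$ is the only point within distance $2k_0$ of $x$ that passes the test

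$$d(\sigma(y),s)\le\kappa\Delta/2.$$

It thus suffices to produce a list of points within distance $k_0$ of $z$ that contains $x$. Testing a candidate takes bounded depth and $O(m)$ neurons. Output $j$ is set to $+1$ when some passing candidate has $y_j=+1$. For $\kappa>0$, take the whole ball as the list.

Now let $\kappa=0$, so that $s=\sigma(x)$ and $E=\Delta$. Give coordinate $j$ of a candidate $y$ the score

$$\Phi_j(y)=-\tfrac12\,y_j\sum_iv_{ij}\big(s_i-\sigma_i(y)\big).$$

Suppose that $y$ differs from $x$ on a set $J$ with $1\le|J|\le k_0$. By (S1),

$$\sum_{j\in J}\Phi_j(y)=\sum_{i:\,\sigma_i(x)\ne\sigma_i(y)}|G_i|.$$

For small fixed $\eta$, the number of terms on the right that are at least $\eta$ is binomial with mean at least $(1-\eta)\Delta$. By (S2), we can choose $\eta$ so that this number exceeds $\eta\Delta$ except with probability $e^{-(1-\epsilon/2)\Delta}$. Put $a=\eta^2/k_0$, and call $j$ *flagged* if $\Phi_j(y)\ge a\Delta$. Then some $j\in J$ is flagged.

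Few other coordinates are flagged. Apply Lemma 1 with $B=V$, $k=\ell\ge k_0$, and $u=-y$ on $\ell$ coordinates outside $J$. The probability that at least $\ell$ coordinates outside $J$ are flagged is at most $n^\ell e^{-ca^2\Delta\sqrt\ell}$. For a large constant $\ell$ this is at most $n^\ell e^{-2\Delta}$.

Take a union bound over $y$. On the resulting event, every $y\ne x$ within distance $k_0$ of $x$ has at most $\ell+k_0$ flagged coordinates, and at least one of them is wrong. Build a tree of height $k_0$ rooted at $z$. For $h\le\ell+k_0$, the $h$-th child of $y$ is $y$ with its $h$-th flagged coordinate flipped, or $y$ itself if there is no such coordinate. The tree has boundedly many nodes and contains $x$.

Being the $h$-th flagged coordinate is a conjunction of two threshold tests on partial sums of the flags. Each node therefore costs bounded depth and $O(m)$ neurons. ∎

### D. Proof of Theorem 1(a)

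If $\Lambda\le n^{1/4}$, then $\Delta=o(n)$, and we form the first estimate by Lemma 2 with $\zeta=\zeta_*$. If $\Lambda>n^{1/4}$, we use $\operatorname{sgn}(B^Ts)$ and apply (S4) with $\ell=\lceil\zeta_*n\rceil$. In both cases the estimate has at most $\zeta_*n$ errors for all admissible $s$, except with probability $e^{-2\Delta}$.

Follow it by the networks of Lemma 3 and Lemma 4, the latter with $\epsilon/2$. Their good events are uniform in $z$, so the reuse of $V$ causes no difficulty. Since $E\le\Delta$, the total failure probability is at most

$$(n+1)e^{-2\Delta}+e^{-(1-\epsilon/2)E}\le e^{-(1-\epsilon)E}.$$

A union bound over the patterns gives the last assertion. ∎

## III. Upper bound on the capacity

### A. Inputs that cannot be told apart

We prove the first assertion of Theorem 1(b). A first-moment calculation is not enough, since the bound must hold for a typical $V$. We add hidden units one at a time, in the spirit of work on the binary perceptron [20,21].

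The hypotheses give $c\sqrt n\le\Delta\le Cn$ and $m\le Cn^{3/2}$. Write row $i$ of $V$ as $(a_i,u_i)$, with $u_i\in\mathbb R^{n-1}$. For $y\in\{\pm1\}^{n-1}$ put

$$\chi_i(y)=\mathbf 1\{|u_i\cdot y-\theta\sqrt n|<|a_i|\},\qquad D_i(y)=\sum_{i'\le i}\chi_{i'}(y).$$

Then $\mathbb E\chi_i(y)=\rho$, and $D_m(y)=d(\sigma(1,y),\sigma(-1,y))$.

Fix a small $\eta>0$. Let $\lambda=\kappa-2\eta>0$ if $\kappa>0$, and $\lambda=0$ otherwise. With $0^0=1$, define

$$Z_i=2^{1-n}\sum_y\lambda^{D_i(y)},\qquad\nu_i(y)=\frac{2^{1-n}\lambda^{D_i(y)}}{Z_i},\qquad X_i=\sum_y\nu_{i-1}(y)\chi_i(y).$$

Then $Z_i=Z_{i-1}(1-(1-\lambda)X_i)$.

*Good times.* Call $y$ typical at time $i$ if $|D_i(y)-\lambda\rho i|\le\eta\Delta$. Let $Z_i'$ be the contribution of the other points to $Z_i$. Tilting by $\lambda^{D_i}$ turns $D_i$ into a binomial variable with success probability $\lambda\rho(1+O(\rho))$. Chernoff's bound gives a constant $\delta\in(0,\eta)$ such that

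$$\mathbb EZ_i'\le e^{-(1-\lambda)\rho i-3\delta\Delta}\qquad(i\le m).$$

By Markov's inequality and a union bound, with high probability

$$Z_i'\le e^{-(1-\lambda)\rho i-2\delta\Delta} \tag{S6}$$

for all $i\le m$. Call time $i$ good if (S6) holds and

$$Z_i\ge e^{-(1-\lambda)\rho i-\delta\Delta}. \tag{S7}$$

At a good time, the atypical points have total $\nu_i$-mass at most $e^{-\delta\Delta}$. Each typical point satisfies

$$\nu_i(y)\le2^{1-n}e^{I(\lambda)\rho i+\eta\Delta\ln(1/\lambda)+\delta\Delta}\le2^{1-n}e^{(1+\epsilon/3)E}\le2^{-\epsilon n/2} \tag{S8}$$

if $\eta$ is small enough. When $\lambda=0$, the term with $\ln(1/\lambda)$ is omitted.

*Adding one unit.* For small $\tau>0$, at most $2^{\epsilon n/4}$ points of the cube lie within Euclidean distance $\tau\sqrt n$ of any given subspace of dimension at most three. Indeed, $(3/\tau)^3$ balls of radius $2\tau\sqrt n$ cover these points, and the cube points in one ball are within Hamming distance $4\tau^2n$ of one another.

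Suppose that time $i-1$ is good, and draw $y^1,\dots,y^j$ independently from $\nu_{i-1}$, with $j\le4$. By (S8), except with probability $e^{-c\sqrt n}$, each is at distance at least $\tau\sqrt n$ from the span of the preceding ones. The Gaussian vector $(u_i\cdot y^1,\dots,u_i\cdot y^j)$ then has density at most $(\tau\sqrt n)^{-j}$. Writing $\mathbb E_{i-1}$ for expectation given the first $i-1$ rows, we obtain

$$\mathbb E_{i-1}X_i=\rho,\qquad\mathbb E_{i-1}X_i^j\le Cn^{-j/2}\quad(j=2,4). \tag{S9}$$

*All times are good.* Time $0$ is good. Let $T$ be the first time that is not good, or $m$ if there is none. By (S9):

- the probability that $X_i>1/2$ for some $i\le T$ is at most $Cm/n^2\to0$;
- $\mathbb E\sum_{i\le T}X_i^2\le Cm/n=o(\Delta)$;
- the stopped martingale $\sum_{i\le T}(X_i-\rho)$ has variance at most $Cm/n=o(\Delta^2)$.

Since $\ln(1-t)\ge-t-t^2$ on $[0,1/2]$, inequality (S7) holds at time $T$ with high probability. So does (S6). Hence $T=m$ and time $m$ is good.

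By (S8), at least $2^{n-2}e^{-(1+\epsilon/3)E}$ typical points then have positive mass. Each has $D_m(y)\le(\kappa-\eta)\Delta$ if $\kappa>0$, and $D_m(y)=0$ if $\kappa=0$. Some state is therefore admissible for both $(1,y)$ and $(-1,y)$, and no decoder stores both. Every decoder fails on a fraction at least $\frac14e^{-(1+\epsilon/3)E}\ge e^{-(1+\epsilon)E}$ of the inputs. ∎

### B. Decoders that depend on the patterns

There are at most $2^{(k+1)^2}$ threshold functions of $k$ bits [1]. Order the neurons of a network of size at most $S$ so that each reads only $\sigma$ and earlier neurons, with the outputs last. This shows that such networks compute at most $\exp[(S+m+2)^3]$ different maps.

Suppose that, given $V$, every decoder fails on a fraction at least $\beta$ of the inputs. A fixed decoder then stores $p$ random patterns with probability at most $e^{-\beta p}$. Hence

$$\mathbb P\{\text{some network of size}\le S\text{ stores all }p\text{ patterns}\mid V\}\le\exp\big[(S+m+2)^3-\beta p\big]. \tag{S10}$$

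In Theorem 1(b) we have $\beta p\ge e^{\epsilon E}$, while $(S+m+2)^3=O(e^{3\epsilon E/4})$. This completes the proof of Theorem 1. ∎

## IV. Capacity at fixed depth

Here $\kappa=0$. We first show that one neuron can recognize any moderately large set of stored patterns.

**Lemma 5.** *There is $c_4=c_4(f)>0$ with the following property. Let $m\ge n$, $n\le p=O(n)$ and $g=\lfloor c_4n/\ln(ep/n)\rfloor$. With high probability, every set of at most $g$ of the states $\sigma(\xi^1),\dots,\sigma(\xi^p)$ is strictly separated from the others by a hyperplane.*

*Proof.* Let $Q_{\mu\nu}=\xi^\mu\cdot\xi^\nu/n$. For small $c_4$, the restricted isometry property of random sign matrices [22] gives, with high probability, $\|Q_T-\mathrm{Id}\|\le0.1$ for all principal submatrices with $|T|\le2g$. Condition on such patterns.

Let $\phi_i\in\mathbb R^p$ be the vector $(\sigma_i(\xi^\mu))_\mu$, with entries centered and scaled to unit variance. These vectors are independent. By the Hermite expansion, their covariance on $T$ is a convex combination of the entrywise powers $Q_T^{\circ k}$, $k\ge1$. Schur's inequality gives

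$$\|Q_T^{\circ k}-\mathrm{Id}\|=\|Q_T^{\circ(k-1)}\circ(Q_T-\mathrm{Id})\|\le0.1.$$

The restriction of $\phi_i$ to $T$ is subgaussian, with a constant depending only on $f$. To see this, write the underlying $\mathcal N(0,Q_T)$ vector as $w'+w''$, with $w''\sim\mathcal N(0,\mathrm{Id}/2)$ independent of $w'$. Given $w'$, Hoeffding's inequality applies. The conditional mean of a linear form is a Lipschitz function of $w'$, to which Gaussian concentration applies.

The empirical covariance on $T$ is thus within $0.1$ of its mean except with probability $e^{-cm}$ [23, Theorem 4.6.1]. For small $c_4$ we may sum over $T$. The matrix with rows $\phi_i/\sqrt m$ then has restricted isometry constant at most $0.2<\sqrt2-1$ at order $2g$. By [24], every nonzero vector $w$ in its kernel satisfies $\|w_T\|_1<\|w_{T^c}\|_1$ whenever $|T|\le g$.

If the convex hulls of the states in $T$ and in $T^c$ met, we would obtain a kernel vector with both norms equal to one. So the hulls are disjoint. ∎

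*Proof of Theorem 2.* Put $c=c_2/8$, with $c_2$ from (S4). Let $A_0=e^{c\Lambda}$ and $A_h=e^{A_{h-1}}$, so that $A_{h-1}\ge h$ and $p=\lfloor mA_t\rfloor$.

Choose $\delta\in(0,1/2]$ with $(1-\delta)\Lambda>\Lambda_{\rm alg}$. Split the hidden layer into an initial block of $\lfloor(1-\delta)m\rfloor$ units and further blocks of $\lfloor\delta2^{-h}m\rfloor$ units, $1\le h\le t$. For a constant $b\in(0,1/4]$, set

$$\zeta_h=b^24^{-h}A_h^{-2}.$$

Step $h$ applies (6) using block $h$ alone, with that block's value of $\Delta$. For fixed $x$, the estimate entering this step is independent of block $h$. If it has at most $\zeta_{h-1}n$ errors, then by (S3) the next estimate has $\ell=\lceil\zeta_hn\rceil$ or more errors with probability at most

$$\exp\Big(\ell\Big[\ln\frac e{\zeta_h}-\frac{c_3\delta2^{-h}\Lambda}{\sqrt{\zeta_{h-1}}}\Big]\Big)\le\exp\Big(\ell A_{h-1}\Big[5+2\ln\frac1b-\frac{c_3\delta\Lambda}{2b}\Big]\Big),$$

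where $c_3=c_3(f)>0$. Choose $b$, independently of $t$, so that the last bracket is negative.

Lemma 2, applied to the initial block, provides an estimate with at most $\zeta_0n$ errors. Its depth $L_0$ and its width do not depend on $t$. For large $\Lambda$ we instead take $\delta=1/2$, $b=1/4$ and the one-layer estimate. Then (S4) applies, because $\ln(e/\zeta_0)=1+\ln16+c_2\Lambda/4$ is smaller than $c_2\Lambda/3$.

All failure probabilities are exponentially small in $n$, and $p=O(n)$. With high probability, the network of depth $L_0+2t$ therefore makes at most $\zeta_tnp\le nm/A_t$ bit errors in total on the $p$ patterns.

It remains to correct these errors. For each output $j$ and each sign, split the patterns on which output $j$ is wrong and should have that sign into groups of size at most $g$. By Lemma 5, each group has a neuron that reads $\sigma$ and fires on that group and on no other stored pattern. Put these neurons in the penultimate layer. Connect each to output $j$ with a large weight of the required sign, and shift the threshold so that it contributes nothing when silent. All patterns are now stored.

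The number of added neurons is at most

$$2n+\frac{nm}{gA_t}\le2n+Cm\,\frac{\ln(e\Lambda A_t)}{A_t}.$$

This is $O(m)$ uniformly in $t$, and at most $3m$ for large $\Lambda$. The correction steps need width at most $2m+n\le3m$. ∎

## V. The transition at $\Lambda_{\rm IT}$

*Proof of Theorem 3(a).* By Lemmas 3 and 4, it suffices to find a first estimate that has at most $\zeta_*n$ errors with probability $1-e^{-cn}$. We take any $z$ for which $s$ is admissible. Such a $z$ satisfies $d(\sigma(z),\sigma(x))\le\kappa\Delta$.

Choose $\Lambda'\in(\Lambda_{\rm IT},\Lambda)$, and let $\sigma'$ consist of the first $m'=\lfloor\Lambda'n\rfloor$ units. Define

$$K(x)=\#\{z:\sigma'(z)=\sigma'(x)\},\qquad Z(x)=\sum_ze^{-\beta d(\sigma'(z),\sigma'(x))}.$$

For uniform $x$, $\mathbb E\ln K(x)$ is the conditional entropy, which is $o(n)$. Grouping the inputs by their codes gives

$$2^{-n}\sum_x\frac{Z(x)}{K(x)}\le2^{-n}\sum_z\sum_{s'\in\{\pm1\}^{m'}}e^{-\beta d(\sigma'(z),s')}=(1+e^{-\beta})^{m'}.$$

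By Jensen's inequality, $\mathbb E\ln Z(x)\le o(n)+m'e^{-\beta}$. By symmetry the same holds for each fixed $x$.

Replacing one row of $V$ changes $\ln Z(x)$ by at most $\beta$. Given $\delta>0$, take $\beta$ large. McDiarmid's inequality then gives $\ln Z(x)\le\delta n$ with probability $1-e^{-cn}$. On this event, at most $e^{2\delta n}$ points $z$ satisfy $d(\sigma'(z),\sigma'(x))\le\kappa\Delta$, because $\Delta=o(n)$.

The remaining $m-m'$ rows are independent of this list. By (S1) and (S2), a listed point with $d(z,x)\ge\zeta_*n$ differs from $x$ on more than $\kappa\Delta$ of these units, except with probability $e^{-c'n}$. The constant $c'$ does not depend on $\delta$. Take $\delta<c'/4$ and sum over the list. ∎

*Proof of Theorem 3(b).* Define $K(x)$ using all $m$ units. The quantity $2^{-n}\sum_x\ln K(x)$ is the conditional entropy for the given $V$. Its mean is at least $cn$, and replacing one row changes it by at most $\ln2$. By McDiarmid's inequality it is at least $cn/2$ with high probability.

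Since $\ln K(x)\le n\ln2$, a constant fraction of the inputs have $K(x)\ge2$. A decoder stores at most half of them. Now apply (S10). ∎

## VI. Robustness to noise in the input layer

Let $x'$ denote $x$ with its first bit flipped. Suppose that the autoencoder must return each stored pattern $x$ when presented with either $x$ or $x'$. No decoder meets this requirement for both $x$ and $x'$, so every decoder fails on at least half of the inputs. The argument for (S10) applies with $\beta=1/2$. With high probability, no network decoder of size $S$ meets the requirement for $3(S+m+2)^3$ random patterns, whatever its depth.
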